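# The minimal observation time for reconstructing the phonon reflection coefficient at solid interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reflection coefficient of a buried interface is a function of phonon frequency, and it is inferred from the temperature at the surface of a heated film. The existing uniqueness proof reads each of its values from an unscattered echo. It therefore needs a source at every frequency, and it has to wait for the slowest phonons to return.

We show that the waiting time is set by the fastest phonons. We consider the linearized phonon transport equation in a film of thickness $L$, with one phonon branch, a strictly monotone group velocity and mild bounds on the known bulk coefficients. The surface temperatures on $(0,t_{\max})$ generated by all isotropic, time-independent sources determine a measurable reflection coefficient if and only if $t_{\max}>2L/v_{\max}$. If the mean free path is constant, as in the model of Gamba, Li and Nair, the sources may moreover be confined to any set of frequencies of positive measure. In that model without an upper frequency cutoff, every positive observation time suffices.

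## 1. Introduction

Heat crosses the interface between two solids only in part. In the kinetic description, a phonon of frequency $\omega$ that reaches the interface is sent back with probability $\eta(\omega)$. The interface is not accessible, so experimentalists heat the free surface of the upper film, record its temperature, and fit $\eta$ to the record [12]. Gamba, Li and Nair [10] formulated this procedure as an inverse problem for the phonon transport equation and solved it by stochastic gradient descent.

Their computations have a curious feature. The film has thickness $0.5$, the experiment ends at time $5$, and $\eta$ is sought for group velocities between $0.05$ and $2$. The slowest of these phonons get halfway through the film before the experiment is over, and their echo would arrive at time $20$. This suggests a question. How long must one measure before $\eta$ is determined, and is it necessary to excite a frequency in order to learn how it is reflected?

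We prove, under assumption (H) of Section 2, that the critical time is $2L/v_{\max}$, the round trip of the fastest phonons. Before this time the data do not depend on $\eta$. On any longer window they determine $\eta$ at almost every frequency, even if the group velocity is not bounded away from zero. The sources are of the type used in the computations of [10]: they are switched on at time zero and depend on $\omega$ only. It is enough to use those supported in an arbitrarily narrow band of the fastest frequencies. When the mean free path is constant, any set of frequencies of positive measure will do, including one whose phonons are too slow to reach the interface. For the parameters above, the critical time is $0.5$.

Scattering is what makes this possible. A fast phonon can collide just in front of the interface, be reflected as a slow phonon, collide again and return as a fast one. Every value of $\eta$ thus enters the signal immediately after time $2L/v_{\max}$. The difficulty is that the slow frequency is averaged out by the collisions, so a perturbation of $\eta$ that changes sign might cancel. We show that cancellation forces a certain Cauchy transform $F$ of the perturbation to satisfy $F(\zeta)=cF(-\zeta)$. The two sides have disjoint cuts, and so the perturbation vanishes.

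The closest earlier result is due to Li and Sun [14], who settled the uniqueness question left open in [10]. They use sources concentrated in time, direction and frequency, and isolate the ballistic echo. This is the singular decomposition method of inverse transport theory [2, 7]. Such an echo carries $\eta(\omega)$ only if the source contains $\omega$ and $t_{\max}>2L/v(\omega)$. For the model of [10] on $0<\omega<\infty$, that approach needs all frequencies and infinite time. Our theorem needs an arbitrarily small set of frequencies, an arbitrarily short time, and no angular resolution. The loss of stability in the diffusive regime is studied in [5], and the reconstruction of the relaxation time in [6, 8].

Our tools have long histories. The Wiener–Hopf factorization of the dispersion function is classical in transport theory [4]. Turning a finite window of data into an exponentially small error at a large real spectral parameter is familiar from the local Borg–Marchenko theorem [15] and the enclosure method [13]. The passage from uniqueness to finitely many measurements follows the compactness arguments of [1, 3].

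Section 2 presents the model and the results. In Section 3 we express the data through an adjoint problem in the Laplace domain. Section 4 establishes the properties of the adjoint solution, and Section 5 completes the proofs. A lemma on the propagation of smallness is proved in Appendix A.

## 2. Model and the inverse problem setup

In this section we describe the forward problem, state the results, and reduce them to the injectivity of a linear map.

### 2.1. The phonon transport equation

Let $x\in[0,L]$ and $\mu\in[-1,1]$, and let $\omega$ range over an open interval $\Omega\subset(0,\infty)$. Write $\langle\cdot\rangle$ for the integral in $(\mu,\omega)$. The linearized equation is

$$
\begin{cases}
\partial_tg+\mu v(\omega)\partial_xg=\dfrac{g^*(\omega)T-g}{\tau(\omega)},\qquad T=\dfrac{\langle g/\tau\rangle}{\langle g^*/\tau\rangle},\\[2mm]
g|_{t=0}=0,\\
g(t,0,\mu,\omega)=\phi,\quad g(t,L,-\mu,\omega)=\eta(\omega)g(t,L,\mu,\omega),\qquad \mu>0.
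\end{cases}\tag{2.1}
$$

Here $T(t,x)$ is the temperature deviation. The positive functions $v,\tau,g^*$ are known, and $g^*/\tau$ is integrable. A *reflection coefficient* is any Borel function $\eta:\Omega\to[0,1]$. The model of [10] is

$$
v=\omega,\qquad \tau=\frac1\omega,\qquad g^*=\frac{\omega^2e^\omega}{(e^\omega-1)^2}.\tag{2.2}
$$

Put $v_{\max}=\sup v\in(0,\infty]$. We label phonons by their slowness $p=1/v$, and we denote the inverse mean free path by $\sigma=1/(v\tau)$.

**Assumption (H).** The function $v$ is $C^1$ with $v'\ne0$, so that $p$ is a coordinate ranging over an interval $I=(p_0,p_1)$, with $0\le p_0=1/v_{\max}<p_1\le\infty$. Let $m(p)\,dp$ be the image of the probability measure proportional to $(g^*/\tau)\,d\omega$. We require

$$
\sigma\text{ is Lipschitz on }I,\qquad \inf_I(p+\sigma)>0,\qquad 0<\sigma m\le C\min(p,1/p).\tag{2.3}
$$

For (2.2) one has $\sigma=1$ and $m(p)=c\,p^{-3}g^*(1/p)$. Hence (H) holds on every $\Omega$, including $(0,\infty)$.

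From now on, functions and sets of frequencies are also regarded as functions and sets in the variable $p$. Write $g=g^*u$ and $\phi=g^*f$. Allowing an additional source $j$ at the interface, we obtain

$$
\begin{cases}
p\,\partial_tu+\mu\partial_xu=\sigma(T-u),\qquad T=\frac12\int_I\int_{-1}^1u\,m\,d\mu\,dp,\\
u(t,0,\mu)=f,\quad u(t,L,-\mu)=\eta\,u(t,L,\mu)+j,\qquad\mu>0.
\end{cases}\tag{2.4}
$$

All functions vanish for $t<0$. Solutions are understood along characteristics: for $\mu>0$,

$$
\begin{aligned}
u(t,x,\mu)&=e^{-\sigma x/\mu}\,u\big(t-\tfrac{px}{\mu},0,\mu\big)+\frac\sigma\mu\int_0^xe^{-\sigma y/\mu}\,T\big(t-\tfrac{py}\mu,x-y\big)\,dy,\\
u(t,x,-\mu)&=e^{-\sigma(L-x)/\mu}\,u\big(t-\tfrac{p(L-x)}{\mu},L,-\mu\big)+\frac\sigma\mu\int_0^{L-x}e^{-\sigma y/\mu}\,T\big(t-\tfrac{py}\mu,x+y\big)\,dy.
\end{aligned}\tag{2.5}
$$

**Lemma 2.1.** *Let $\|u\|_*=\sup e^{-t}|u|$. For Borel data with $\|f\|_*+\|j\|_*<\infty$, problem (2.4) has a unique solution with $\|u\|_*<\infty$. It satisfies $\|u\|_*\le C(\|f\|_*+\|j\|_*)$, with $C$ independent of $\eta$.*

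*Proof.* Inserting (2.5) in the definition of $T$ gives $T=\mathcal V_\eta T+T^0$, where $\|T^0\|_*\le\|f\|_*+\|j\|_*$. A backward characteristic is reflected at most once, so

$$
\|\mathcal V_\eta\|\le\int_I\int_0^1\frac\sigma\mu\int_0^\infty e^{-(\sigma+p)y/\mu}\,dy\,d\mu\;m\,dp=\int_I\frac{\sigma m}{\sigma+p}\,dp<1.
$$

The Neumann series gives $T$, and (2.5) gives $u$. ∎

### 2.2. Formulating the inverse problem

The forward map is $\mathcal M_\eta:\phi\mapsto T(\cdot,0)$, defined for sources with $\phi/g^*$ bounded. For a Borel set $\Sigma\subset\Omega$, let $\mathcal S(\Sigma)$ be the space of such sources that depend on $\omega$ only and vanish outside $\Sigma$.

**Theorem 2.2.** *Assume (H), and let $0<t_{\max}<\infty$.*

1. *If $t_{\max}\le2L/v_{\max}$, then for every source $\phi(t,\mu,\omega)$ the restriction of $\mathcal M_\eta\phi$ to $(0,t_{\max})$ is independent of $\eta$.*
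2. *Let $t_{\max}>2L/v_{\max}$, and let $\Sigma\subset\Omega$ have positive measure. Suppose that at least one of the following holds:*

   *(a) $\operatorname{ess\,sup}_\Sigma v=v_{\max}$;*

   *(b) the mean free path $v\tau$ is constant.*

   *If $\mathcal M_{\eta_1}\phi=\mathcal M_{\eta_2}\phi$ a.e. on $(0,t_{\max})$ for all $\phi\in\mathcal S(\Sigma)$, then $\eta_1=\eta_2$ a.e. on $\Omega$.*

The choice $\Sigma=\Omega$ always satisfies (a). The model (2.2) satisfies (b), and its critical time is $2L/\sup\Omega$, which is zero when $\Omega$ is unbounded.

As in [10], given sources $\phi_i$ and test functions $\psi_j$, put $\mathcal M_{ij}(\eta)=\int\psi_j\,\mathcal M_\eta\phi_i\,dt$.

**Corollary 2.3.** *Let the model, $t_{\max}$ and $\Sigma$ be as in Theorem 2.2(2), and let $\mathcal W\subset L^\infty(\Omega)$ be a finite-dimensional subspace. There are finitely many $\phi_i\in\mathcal S(\Sigma)$ and $\psi_j\in C_c^\infty(0,t_{\max})$, and a constant $c>0$, such that*

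$$
\max_{i,j}|\mathcal M_{ij}(\eta_1)-\mathcal M_{ij}(\eta_2)|\ge c\,\|\eta_1-\eta_2\|_\infty
$$

*for all reflection coefficients $\eta_1,\eta_2\in\mathcal W$.*

**Remark 2.4.**

- If the gain term $g^*T$ is deleted from (2.1), then (2.5) shows that the data see $\eta$ only on $\Sigma\cap\{v>2L/t_{\max}\}$. Under (b) this set may be empty.
- A lower Lipschitz bound is assumed for each single measurement in [10, §4.2]. Corollary 2.3 proves one for a vector of measurements on a finite-dimensional class. Its constant is not explicit, and we claim no stability estimate in infinite dimensions.
- The theorem uses a family of sources and a whole time window. It does not address a single source or a single observation time. We do not know whether part 2 remains true when both (a) and (b) fail.

To prove these results, fix reflection coefficients $\eta_1,\eta_2$ and a real bounded Borel function $\kappa$ on $I$. Let $u_2$ solve (2.4) with coefficient $\eta_2$, source $f$ and $j=0$. Let $w$ solve (2.4) with coefficient $\eta_1$, zero source at $x=0$, and

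$$
j=\kappa\,u_2(t,L,\mu).
$$

Denote the two temperatures by $T_2$ and $T_w$. When $\kappa=\eta_1-\eta_2$, subtracting the equations shows that

$$
T_w(\cdot,0)=\mathcal M_{\eta_1}\phi-\mathcal M_{\eta_2}\phi.\tag{2.6}
$$

*Proof of Theorem 2.2(1).* A path of length $y$ takes time at least $p_0y$. Hence, if $\ell$ is a $p_0$-Lipschitz function, $\mathcal V_\eta$ preserves the property of vanishing for $t<\ell(x)$. Taking $\ell=p_0x$ shows that $u_2=0$ for $t<p_0x$, and so $j=0$ for $t<p_0L$. Taking $\ell=p_0(2L-x)$ then shows that $T_w(t,0)=0$ for $t<2p_0L$. ∎

By (2.6), part 2 of the theorem is a special case of the following statement.

**Proposition 2.5.** *Let the model, $t_{\max}$ and $\Sigma$ be as in Theorem 2.2(2), and let $\eta_1,\eta_2,\kappa$ be arbitrary. If $T_w(\cdot,0)=0$ a.e. on $(0,t_{\max})$ for every $\phi\in\mathcal S(\Sigma)$, then $\kappa=0$ a.e.*

## 3. The adjoint problem in the Laplace domain

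We take the Laplace transform in time at a large real parameter $s$, and write $h=1/s$. Constants may depend on all the fixed objects, but never on $s$. A quantity is *negligible* if it is $O(h^n)$ for every $n$, and *exponentially small* if it is $O(e^{-cs})$ for some $c>0$. We write $\check V(\zeta)=V(-\zeta)$.

### 3.1. The kernels

Put $q(p)=p+h\sigma(p)$. For large $s$ we have $\frac12\le q'\le\frac32$ a.e. For a bounded function $a$ on $I$ and $\lambda>0$, define

$$
P_a(\lambda)=\int_{\{p<\lambda\}}a\sigma m\,dp,\qquad
\rho_a(\lambda)=\frac1{2\lambda}\int_{\{q(p)<\lambda\}}a\sigma m\,dp,\qquad
K_a(x)=\int_0^\infty e^{-s\lambda|x|}\rho_a(\lambda)\,d\lambda .
$$

We set $\rho_a=0$ for $\lambda\le0$, and we omit the subscript when $a=1$. The substitution $\lambda=q/\mu$ gives

$$
K_a(x)=\frac12\int_Ia\sigma m\int_0^1e^{-sq|x|/\mu}\,\frac{d\mu}\mu\,dp.
$$

**Lemma 3.1.** *For large $s$ the following hold.*

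1. *$\rho_a$ vanishes for $\lambda\le\max(p_0,ch)$. For $\lambda>0$ we have $|\rho_a|\le\|a\|_\infty\rho$, $\rho\le C\min(\lambda,\lambda^{-3/4})$ and $|\rho_a'|\le C\min(1,\lambda^{-1})$. In particular $\|\rho_a\|_{H^1(\mathbb R)}\le C$. As $s\to\infty$, $\rho_a\to P_a/(2\lambda)$ locally uniformly on $(0,\infty)$.*
2. *$\int_{\mathbb R}K(x)e^{sp_0|x|}dx\le Ch$ and $K*K\le ChK$.*
3. *$K(L)=e^{-sp_0L+o(s)}$.*

*Proof.* By (2.3), $q>p_0$ and $q\ge h(p+\sigma)\ge ch$. Also $2\lambda\rho\le P\le C\min(\lambda^2,1+\log_+\lambda)$. The derivative of $2\lambda\rho_a$ equals $(a\sigma m/q')\circ q^{-1}$ on $q(I)$ and zero elsewhere, so it is bounded by $C\min(\lambda,1)$. These facts give the bounds in part 1. The limit follows from dominated convergence and the uniform Lipschitz bound.

Since $\rho\le C(\lambda-p_0)_+$, the integral in part 2 equals $2h\int\rho\,(\lambda-p_0)^{-1}d\lambda\le Ch$. For $x>0$,

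$$
\big(e^{-s\lambda|\cdot|}*e^{-s\lambda'|\cdot|}\big)(x)=h\,\frac{e^{-s\lambda x}-e^{-s\lambda'x}}{\lambda'-\lambda}+h\,\frac{e^{-s\lambda x}+e^{-s\lambda'x}}{\lambda'+\lambda}.
$$

Integrate against $\rho(\lambda)\rho(\lambda')$ over $|\lambda-\lambda'|>\delta$, use the symmetry, and let $\delta\to0$. Truncated Hilbert transforms converge in $L^2$, so

$$
K*K(x)=2h\int e^{-s\lambda x}\rho(\lambda)\Big[\mathrm{p.v.}\!\int\frac{\rho(\lambda')\,d\lambda'}{\lambda'-\lambda}+\int\frac{\rho(\lambda')\,d\lambda'}{\lambda'+\lambda}\Big]d\lambda .
$$

The bracket is bounded by $C\|\rho\|_{H^1}+\int\rho/\lambda'\,d\lambda'\le C$. This proves part 2.

Part 3 holds because $\rho$ is bounded, vanishes below $p_0$, and is at least $c_\varepsilon>0$ on $[p_0+\varepsilon,p_0+2\varepsilon]$ for large $s$. ∎

Let $\mathcal K_\eta$ be the integral operator on $[0,L]$ with the symmetric kernel

$$
K(x-x')+K_\eta(2L-x-x').
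$$

This kernel lies between $0$ and $2K(x-x')$. By Lemma 3.1(2), $\mathcal K_\eta$ has norm $O(h)$ on bounded functions, on $L^1(e^{-sp_0x}dx)$, and for the norm $\operatorname{ess\,sup}|\cdot|/K$.

### 3.2. A formula for the data

Define $G$, the measure $\Gamma$, and $\theta$ on $[0,L]$ by

$$
(1-\mathcal K_{\eta_1})G=K+K_{\eta_1}(2L-\cdot),\qquad\Gamma=\delta_0+G\,dx,
$$

$$
(1-\mathcal K_{\eta_2})\theta=\int K_\kappa(2L-\cdot-x')\,\Gamma(dx').\tag{3.1}
$$

The Neumann series give

$$
K\le G\le3K,\qquad|\theta|\le CK,\qquad\int e^{sp_0x}\,\Gamma(dx)\le2,\qquad\int_0^Le^{-sp_0x}|\theta|\,dx\le Ce^{-2sp_0L}.\tag{3.2}
$$

For the last bound we used $\int_0^Le^{-sp_0x}K(2L-x-x')\,dx\le Ch\,e^{-sp_0(2L-x')}$.

With the normalization $N=hK(L)$, set

$$
U(\lambda)=\frac1N\int e^{-s\lambda(L-x)}\,\Gamma(dx),\qquad\Theta(\zeta)=\frac1N\int_0^Le^{s\zeta(L-x)}\theta(x)\,dx .
$$

The function $\Theta$ is entire, and it is real on the real axis.

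**Lemma 3.2.** *For $\lambda>0$ we have $|\check\Theta(\lambda)|\le CU(\lambda)$ and $U(\lambda)\ge(1-e^{-sL\lambda})/\lambda$. For each $\varepsilon>0$, $U\le C_\varepsilon$ on $[p_0+\varepsilon,\infty)$. Moreover*

$$
\|\rho U\|_{L^1}\le Cs,\qquad\|\rho U\|_{L^2}\le Cs^{3/2}.
$$

*Proof.* The first two claims follow from $|\theta|\le CG$ and $G\ge K\ge K(L)$.

For the third, use $G\le3K$ and split the integral defining $K$ at $p_0+\varepsilon/2$. The lower part is at most $K(L)e^{s(p_0+\varepsilon/2)(L-x)}$, so it contributes at most $6/\varepsilon$ to $U$. The upper part and $\delta_0$ contribute at most $C_\varepsilon N^{-1}e^{-s(p_0+\varepsilon/4)L}$, which tends to zero by Lemma 3.1(3).

Finally, $\int\rho U\,d\lambda=N^{-1}\int K(L-x)\,\Gamma(dx)\le Cs$ by Lemma 3.1(2). Let $\lambda\ge ch$ and $\lambda\le\lambda'\le\lambda+h$. Then $U(\lambda')\ge e^{-L}U(\lambda)$, and $\rho(\lambda')\ge c'\rho(\lambda)$ because $\lambda\rho$ is nondecreasing. Hence $\|\rho U\|_\infty\le Cs\|\rho U\|_{L^1}\le Cs^2$, and the $L^2$ bound follows. ∎

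Let $E_2(z)=\int_0^1e^{-z/\mu}d\mu$. For $q>0$ and $x\ge0$,

$$
E_2(sqx)=q\int_q^\infty e^{-s\lambda x}\lambda^{-2}d\lambda.\tag{3.3}
$$

**Lemma 3.3.** *For $f=f(p)$ bounded, $\hat T_w(s,0)=\frac h2\int_IfD\,m\,dp$, where, with $q=q(p)$,*

$$
\begin{aligned}
D(p)&=\int_0^LE_2(sqx)\,\theta\,dx+\int E_2\big(sq(2L-x)\big)\big[\eta_2(p)\,\theta\,dx+\kappa(p)\,\Gamma(dx)\big]\\
&=Nq\int_q^\infty e^{-sL\lambda}\big[\Theta(\lambda)+\eta_2(p)\Theta(-\lambda)+\kappa(p)U(\lambda)\big]\frac{d\lambda}{\lambda^2}.
\end{aligned}\tag{3.4}
$$

*Under the hypothesis of Proposition 2.5,*

$$
\int_\Sigma|D|\,m\,dp\le Ce^{-st_{\max}}.\tag{3.5}
$$

*Proof.* Transforming (2.5) and averaging gives $(1-\mathcal K_{\eta_2})\hat T_2=S_2$ and $(1-\mathcal K_{\eta_1})\hat T_w=S_w$ at every $x\in[0,L]$, with

$$
\begin{aligned}
S_2(x)&=\frac h2\int_Ifm\,\big[E_2(sqx)+\eta_2E_2(sq(2L-x))\big]\,dp,\\
S_w(x)&=\frac h2\int_Ifm\,\kappa\,E_2(sq(2L-x))\,dp+\int_0^LK_\kappa(2L-x-x')\hat T_2(x')\,dx'.
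\end{aligned}
$$

Evaluate the equation for $\hat T_w$ at $x=0$. By the definition of $G$ and the symmetry of $\mathcal K_{\eta_1}$,

$$
\hat T_w(s,0)=S_w(0)+\int_0^L\hat T_w\,(1-\mathcal K_{\eta_1})G\,dx=\int S_w\,d\Gamma.
$$

By (3.1), the second term of $S_w$ contributes $\int\hat T_2\,(1-\mathcal K_{\eta_2})\theta\,dx=\int S_2\theta\,dx$. This gives the first line of (3.4), and (3.3) gives the second.

If $T_w(\cdot,0)$ vanishes up to time $t_{\max}$, Lemma 2.1 gives $|\hat T_w(s,0)|\le Ch\,e^{-st_{\max}}\sup|f|$. For each $s$, choose $f=1_\Sigma\operatorname{sgn}D$. ∎

## 4. Properties of the adjoint solution

We first derive an identity for $\Theta$ that holds regardless of the data. We then show that vanishing data prevent $\Theta$ from growing in a half-plane that extends beyond $\operatorname{Re}\zeta=p_0$.

### 4.1. A Wiener–Hopf identity

For $b\in L^2(\mathbb R)$ and for $V$ holomorphic off the real axis, write

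$$
\mathcal Cb(\zeta)=\int_{\mathbb R}\frac{b(\lambda)}{\lambda-\zeta}\,d\lambda,\qquad V_\pm(\lambda)=V(\lambda\pm i0),\qquad[V]=\frac{V_+-V_-}{2\pi i}.
$$

We use the standard $L^2$ theory of Hardy spaces [11]. One has $[\mathcal Cb]=b$. The $L^2$ norm of $\mathcal Cb$ on any horizontal line, boundary values included, is at most $2\pi\|b\|_2$. A function that belongs to the Hardy space of both half-planes is the Cauchy transform of its jump.

Since the Sobolev space $H^1(\mathbb R)$ is an algebra, $\mathcal A=\{\mathcal Cb:b\in H^1(\mathbb R)\}$ is a Banach algebra under a norm equivalent to $\|b\|_{H^1}$. Its elements are bounded, and continuous up to the axis from each side.

Define the dispersion function

$$
\Lambda(\zeta)=1-h\,\mathcal C\rho(\zeta)-h\,\mathcal C\rho(-\zeta).
$$

Then $\log\Lambda$ is an even element of $\mathcal A$ of norm $O(h)$. Its jump $\gamma$ is odd and vanishes on $[-p_0,p_0]$, so $\gamma1_{\lambda>0}\in H^1$. The function $X=\exp\mathcal C(\gamma1_{\lambda>0})$ therefore satisfies

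$$
\Lambda=X\check X,\qquad\|X^{\pm1}-1\|_{\mathcal A}\le Ch,\qquad X_+=X_-\ \text{ on }(-\infty,p_0].\tag{4.1}
$$

Put

$$
r=\rho_{\eta_2}\check\Theta+\rho_\kappa U,\qquad A(\zeta)=h\,\mathcal Cr(\zeta)-h\,\mathcal C(\rho\check\Theta)(-\zeta),\qquad B=h\,\mathcal C\big(e^{-sL\lambda}(\rho\Theta+r)\big).
$$

For fixed $s$, the functions $U$, $\check\Theta$ and $e^{-sL\lambda}\Theta$ are bounded and Lipschitz on $[0,\infty)$. Hence $A,B\in\mathcal A$. Lemma 3.2 gives

$$
|r|+|\rho\check\Theta|\le C\rho U,\qquad|A(\zeta)|\le C/|\operatorname{Im}\zeta|.\tag{4.2}
$$

Finally, let $\beta=1_{\lambda>0}[A/X]$, which vanishes for $\lambda\le p_0$, and define the entire function

$$
\Theta^\sharp(\zeta)=\int\beta(\lambda)\,\frac{1-e^{sL(\zeta-\lambda)}}{\lambda-\zeta}\,d\lambda .
$$

**Proposition 4.1.** *Off the real axis,*

$$
\Lambda\Theta=A-e^{sL\zeta}B,\tag{4.3}
$$

$$
B/X=\mathcal C(e^{-sL\lambda}\beta),\tag{4.4}
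$$

$$
\check X(\zeta)\Theta(\zeta)=\Theta^\sharp(\zeta)-h\,\mathcal C\big(\rho\check\Theta/\check X\big)(-\zeta).\tag{4.5}
$$

*For every $\varepsilon>0$,*

$$
\|\beta\|_{L^2}\le Cs^{1/2},\qquad\|\beta\|_{L^2(p_0+\varepsilon,\infty)}\le C_\varepsilon h.\tag{4.6}
$$

*Proof.* In terms of $\vartheta(y)=\theta(L-y)/N$, equation (3.1) reads

$$
\vartheta(y)=\int\rho(\lambda)\int_0^Le^{-s\lambda|y-y'|}\vartheta(y')\,dy'\,d\lambda+\int r(\lambda)e^{-s\lambda y}\,d\lambda .
$$

Multiply by $e^{s\zeta y}$, integrate over $(0,L)$, and use

$$
\int_0^Le^{s\zeta y-s\lambda|y-y'|}dy=h\,\frac{e^{s\zeta y'}-e^{-s\lambda y'}}{\lambda+\zeta}+h\,\frac{e^{s\zeta y'}-e^{sL(\zeta-\lambda)}e^{s\lambda y'}}{\lambda-\zeta}.
$$

The result is (4.3). Dividing by $X$ gives

$$
\check X\Theta=A/X-e^{sL\zeta}B/X.
$$

The left side has no jump for $\lambda>0$, and $B/X$ has none for $\lambda<0$. Thus $[B/X]=e^{-sL\lambda}\beta$, which is (4.4). For $\lambda>0$ we have $[A/X](-\lambda)=h\rho(\lambda)\check\Theta(\lambda)/\check X(\lambda)$. Hence

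$$
A/X=\mathcal C\beta-h\,\mathcal C(\rho\check\Theta/\check X)(-\zeta),
$$

and (4.5) follows.

The first bound in (4.6) follows from $\|A_\pm\|_2\le Ch\|\rho U\|_2$. For the second, write $\beta=hr/X_++A_-[1/X]$ on $\lambda>0$. On $(p_0+\varepsilon/2,\infty)$ we have $|r|\le C_\varepsilon\rho$. So the first term is $O(h)$ in $L^2$ there, and this part of $r$ contributes $O(h)$ to $A_-$ in $L^2$. The rest of $A_-$ is bounded on $(p_0+\varepsilon,\infty)$ by $Ch\varepsilon^{-1}\|\rho U\|_1\le C_\varepsilon$. Since $[1/X]$ is $O(h)$ in both $L^2$ and $L^\infty$, the bound follows. ∎

### 4.2. Consequences of vanishing data

**Proposition 4.2.** *Suppose that (3.5) holds, with $t_{\max}>2p_0L$ and $|\Sigma|>0$. Then there is $p_*\in(p_0,p_1)$ with the following properties.*

1. *$\Theta=O(h)$ locally uniformly in $\Pi=\{\operatorname{Re}\zeta<p_*\}$.*
2. *$|\Theta(\lambda)|\le Cs^{3/2}e^{sL(\lambda-p_*)_+}$ for real $\lambda\ge(p_0+p_*)/2$.*
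3. *$\int(\rho\Theta+r)\chi\,d\lambda$ is negligible, uniformly for $\chi$ in bounded subsets of $C_c^\infty(p_0,p_*)$.*

*Proof.* **Step 1: the term $B$ is small.** By (3.2), the function

$$
\Phi(\zeta)=e^{2sp_0L}\int_0^LE_2(s\zeta x)\,\theta(x)\,dx
$$

is holomorphic and uniformly bounded for $\operatorname{Re}\zeta>p_0$. Choose a compact set $\Sigma'\subset\Sigma$ of positive measure on which $m\ge c$. By (3.2) and the first line of (3.4),

$$
\big|e^{2sp_0L}D(p)-\Phi(q(p))\big|\le Ce^{-sL(p-p_0)}.
$$

Together with (3.5), this shows that $\|\Phi\|_{L^1(q(\Sigma'))}$ is exponentially small. The sets $q(\Sigma')$ lie in a fixed compact subinterval of $(p_0,\infty)$ and have measure at least $|\Sigma'|/2$. By Lemma A.1(1) and Cauchy's estimates, $\Phi$ and $\Phi'$ are exponentially small on compact subsets of $\{\operatorname{Re}\zeta>p_0\}$.

By (3.3),

$$
\zeta^2(\Phi/\zeta)'=-Ne^{2sp_0L}e^{-sL\zeta}\,\Theta.
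$$

Since $Ne^{sp_0L}=e^{o(s)}$, the function $e^{-sL(\zeta-p_0)}\Theta$ is exponentially small on the same sets. Fix a compact segment $J_0$ in $\{\operatorname{Re}\zeta>p_0,\ \operatorname{Im}\zeta>0\}$. By (4.1)–(4.4),

$$
\mathcal C\big(e^{-sL(\lambda-p_0)}\beta\big)=e^{-sL(\zeta-p_0)}\,(A-\Lambda\Theta)/X
$$

is exponentially small on $J_0$.

**Step 2: the growth of $\Theta^\sharp$.** By Step 1 and (4.6), the truncated transform

$$
\Psi(\zeta)=\int_{p_0}^{p_0+1}\frac{e^{-sL(\lambda-p_0)}\beta(\lambda)}{\lambda-\zeta}\,d\lambda
$$

is also exponentially small on $J_0$. It is $O(s^{1/2})$ locally uniformly off $[p_0,p_0+1]$. By Lemma A.1(1), it is exponentially small on the circle $|\zeta-p_0|=2$. Cauchy's formula on this circle gives

$$
Y(y):=\int_{p_0}^{p_0+1}\beta(\lambda)e^{-s(\lambda-p_0)y}\,d\lambda=-\frac1{2\pi i}\oint\Psi(\zeta)\,e^{s(\zeta-p_0)(L-y)}\,d\zeta .
$$

Thus $|Y(y)|\le Ce^{-cs+2s|L-y|}$, and $Y$ is exponentially small on a short segment around $y=L$. Also $|Y|\le Cs^{1/2}$ for $\operatorname{Re}y\ge0$. Lemma A.1(2), applied in the rectangle $0<\operatorname{Re}y<2L$, $|\operatorname{Im}y|<L$, gives $\varepsilon>0$ such that

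$$
|Y(y)|\le Cs^{1/2}e^{-\varepsilon sy},\qquad0<y\le L.
$$

Decrease $\varepsilon$ so that $\varepsilon<1$ and $p_*:=p_0+\varepsilon<p_1$. The corresponding integral over $\lambda>p_0+1$ is at most $Cy^{-1/2}e^{-sy}$, by the Cauchy–Schwarz inequality. Since

$$
\Theta^\sharp(\zeta)=s\int_0^Le^{s(\zeta-p_0)y}\int\beta(\lambda)e^{-s(\lambda-p_0)y}\,d\lambda\,dy,
$$

we obtain

$$
|\Theta^\sharp(\zeta)|\le Cs^{3/2}e^{sL(\operatorname{Re}\zeta-p_*)_+},\qquad\zeta\in\mathbb C.\tag{4.7}
$$

At a real point $\lambda>0$, the last term of (4.5) is at most $Ch\|\rho U\|_1/\lambda\le C/\lambda$. This proves part 2.

**Step 3: the jumps.** Consider

$$
Z=e^{sL\zeta}B/X=\mathcal C\beta-\Theta^\sharp,\qquad\text{for which}\qquad[Z]=\beta,\quad[XZ]=h(\rho\Theta+r).
$$

By (4.6) and (4.7), $|Z|\le Cs^{3/2}(1+|\operatorname{Im}\zeta|^{-1})$ in $\Pi\setminus\mathbb R$. By (4.4), $Z$ is exponentially small on compact subsets of $\{\operatorname{Re}\zeta<p_0\}$.

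Apply Lemma A.1(2) to $Z(\zeta\pm ih)$ in the rectangles $-2<\operatorname{Re}\zeta<p_*$, $0<\pm\operatorname{Im}\zeta<2$. Within distance $h$ of the axis, keep the preceding bound. Since $X$ is bounded, we get

$$
\big(|Z|+|XZ|\big)(\lambda+i\nu)\le Cs^{5/2}|\nu|^{-1}e^{-cs|\nu|},\qquad0<|\nu|\le1,\tag{4.8}
$$

locally uniformly for $\lambda\in(-2,p_*)$.

Given $\chi\in C_c^\infty(-2,p_*)$ and $n\ge1$, use the usual almost analytic extension

$$
\tilde\chi(\lambda+i\nu)=\chi_1(\nu)\sum_{k=0}^n\chi^{(k)}(\lambda)\frac{(i\nu)^k}{k!},
$$

where $\chi_1\in C_c^\infty(-1,1)$ equals $1$ near $0$. It satisfies $|\bar\partial\tilde\chi|\le C_n\|\chi\|_{C^{n+1}}|\nu|^n$. Stokes' formula in the two half-planes and (4.8) give

$$
\Big|\int[Z]\chi\,d\lambda\Big|=\frac1\pi\Big|\iint Z\,\bar\partial\tilde\chi\,d\lambda\,d\nu\Big|\le C\,s^{5/2-n}\|\chi\|_{C^{n+1}},
$$

where $C$ depends on $n$ and on the support of $\chi$. The same holds for $XZ$. This proves part 3, and it shows that $\int\beta\chi\,d\lambda$ is negligible, uniformly on bounded subsets of $C_c^\infty(-2,p_*)$.

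**Step 4: the size of $\Theta$.** Fix $p'\in(p_0,p_*)$ and $\chi\in C_c^\infty(-2,p_*)$ with $\chi=1$ on $[0,p']$. Split $\Theta^\sharp=\Theta_1^\sharp+\Theta_2^\sharp$ according to $\beta=\chi\beta+(1-\chi)\beta$.

By (4.6) and the Cauchy–Schwarz inequality, $\Theta_2^\sharp=O(h)$ locally uniformly for $\operatorname{Re}\zeta<p'$. By (4.7), $\Theta_1^\sharp=O(s^{3/2})$ locally uniformly there. On the segment $[-4,-3]$, $\Theta_1^\sharp$ differs from $\int\beta\chi\,(\lambda-\zeta)^{-1}d\lambda$ by an exponentially small term, so it is negligible by Step 3. Lemma A.1(1) makes it negligible on compact subsets of $\{\operatorname{Re}\zeta<p'\}$. Since $p'$ was arbitrary, $\Theta^\sharp=O(h)$ locally uniformly in $\Pi$.

Take boundary values in (4.5) on $(-p_0-1,0)$. Since $\check\Theta$ is uniformly bounded on $[p_0+1,\infty)$, we obtain

$$
\|\check\Theta\|_{L^2(0,p_0+1)}\le Ch+Ch\|\rho\check\Theta\|_2\le Ch+Ch\|\check\Theta\|_{L^2(0,p_0+1)}.
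$$

The last term can be absorbed, and so $\|\rho\check\Theta\|_2\le C$. The last term of (4.5) is then $O(h)$ in $L^2$ on every horizontal line. Hence $\Theta=O(h)$ in $L^2_{\rm loc}(\Pi)$. As $\Theta$ is entire, the mean value property gives part 1. ∎

## 5. Unique reconstruction

We now prove Proposition 2.5, and then Corollary 2.3.

### 5.1. The limit equation

Put $F_h=\Theta/h$. By Proposition 4.2(1) and Montel's theorem, there is a sequence $h\to0$ along which $F_h\to F$ locally uniformly in $\Pi$. The functions $U$ are decreasing. By Lemma 3.2 and Helly's theorem, we may also assume that $U\to U_0$ pointwise on $(p_0,\infty)$, with $U_0\ge1/\lambda$. All limits below are taken along this sequence.

Passing to the limit in Proposition 4.2(3) gives $P_\kappa U_0=0$ a.e. on $(p_0,p_*)$. Since $P_\kappa'=\kappa\sigma m$ and $q>p$, it follows that

$$
\kappa=0\ \text{ a.e. on }(p_0,p_*),\qquad\rho_\kappa=0\ \text{ on }(-\infty,p_*].\tag{5.1}
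$$

This settles the fastest phonons.

The remaining ones are encoded in $F$. Divide (4.3) by $h$ at a nonreal point with $\operatorname{Re}\zeta<p_0$. There $\Lambda\to1$, and $e^{sL\zeta}B=XZ$ is exponentially small. The function $\check\Theta$ is uniformly bounded on $[0,\infty)$ and tends to zero pointwise. The function $U$ is uniformly bounded on the support of $\rho_\kappa$. Dominated convergence, with the bound on $\rho$ from Lemma 3.1, gives

$$
F(\zeta)=\int_{p_*}^\infty\frac{P_\kappa(\lambda)U_0(\lambda)}{2\lambda}\,\frac{d\lambda}{\lambda-\zeta}.\tag{5.2}
$$

The density is in $L^2$. By the identity theorem (5.2) holds in $\Pi$, and it extends $F$ to $\mathbb C\setminus[p_*,\infty)$. If $F\equiv0$, its jump vanishes, so $P_\kappa=0$ and $\kappa=0$ a.e. We therefore assume $F\not\equiv0$ and seek a contradiction.

In view of (5.1), Proposition 4.2(3) now says that

$$
\int\big(\rho F_h+\rho_{\eta_2}\check F_h\big)\chi\,d\lambda\quad\text{is negligible}\tag{5.3}
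$$

for $\chi$ in bounded subsets of $C_c^\infty(p_0,p_*)$. In the limit,

$$
P\,F+P_{\eta_2}\check F=0\qquad\text{on }(p_0,p_*).\tag{5.4}
$$

Let $Q=F/\check F$. It is meromorphic on the connected set $\mathbb C\setminus\{\lambda\in\mathbb R:|\lambda|\ge p_*\}$.

*It suffices to show that $Q$ is constant.* Indeed, $\check F$ has no jump on $(0,\infty)$. So $F=c\check F$ forces the density in (5.2) to vanish, which contradicts $F\not\equiv0$.

### 5.2. Case (a): sources that reach the highest speed

Put $p^\circ=(p_0+p_*)/2$. By (a), there is a compact set $\Sigma''\subset\Sigma$ of positive measure on which $m\ge c$ and $\kappa=0$, and such that

$$
\max\Sigma''<\min\big(p^\circ,\ t_{\max}/L-p_0\big).
$$

For $p\in\Sigma''$, formula (3.4) gives

$$
\frac{sL\,q\,e^{sLq}}{hN}\,D(p)=sL\int_q^\infty e^{-sL(\lambda-q)}\big[F_h(\lambda)+\eta_2(p)F_h(-\lambda)\big]\frac{q^2}{\lambda^2}\,d\lambda .
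$$

By (3.5) and Lemma 3.1(3), the $L^1(\Sigma'')$ norm of the left side is at most

$$
\exp\big(sL(\max\Sigma''+p_0)-st_{\max}+o(s)\big),
$$

which tends to zero. On the right, the range $\lambda>p^\circ$ contributes an exponentially small amount, by Proposition 4.2(2) and Lemma 3.2. On the remaining range $F_h$ and $\check F_h$ converge uniformly, and the kernel concentrates at $\lambda=p$. Hence

$$
F(p)+\eta_2(p)F(-p)=0\qquad\text{for a.e. }p\in\Sigma''.
$$

So $Q=-\eta_2$ a.e. on $\Sigma''$. By (5.4), $Q=-P_{\eta_2}/P$ on $(p_0,p_*)$. Differentiating gives

$$
Q'=-\frac{\sigma m}P\,(\eta_2+Q)=0\qquad\text{a.e. on }\Sigma''.
$$

A meromorphic function that vanishes on a set of positive length vanishes identically. Therefore $Q$ is constant.

### 5.3. Case (b): constant mean free path

Here the sources may miss the fast phonons altogether, and we use the next order in (5.3). Put $\delta=h\sigma$, a positive constant for each $h$. Then $2\lambda\rho_a(\lambda)=P_a(\lambda-\delta)$. Define

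$$
R_h(\zeta)=F_h(\zeta)F(\delta-\zeta)-F_h(-\zeta)F(\zeta-\delta).
$$

Fix $p'\in(p_0,p_*)$. For small $h$, $R_h$ is holomorphic and locally uniformly bounded in the strip $|\operatorname{Re}\zeta|<p'$, and it is real on the real axis. Using (5.4) at the point $\lambda-\delta$, we find on compact subsets of $(p_0,p')$ that

$$
F(\delta-\lambda)\,\big(\rho F_h+\rho_{\eta_2}\check F_h\big)(\lambda)=\rho(\lambda)R_h(\lambda).
$$

Fix a nonzero $\chi_0\in C_c^\infty(p_0,p')$ with $\chi_0\ge0$, and take $\chi=\chi_0(\lambda)R_h(\lambda)F(\delta-\lambda)$ in (5.3). These test functions form a bounded set, so $\int\chi_0\,\rho\,R_h^2\,d\lambda$ is negligible. On the support of $\chi_0$ we have $\rho\ge c$. By Lemma A.1(1), $R_h$ is negligible on compact subsets of the whole strip.

We can therefore use both $R_h(\zeta)$ and $R_h(-\zeta)$, and eliminate $F_h(-\zeta)$:

$$
F(\zeta+\delta)R_h(\zeta)+F(\zeta-\delta)R_h(-\zeta)=F_h(\zeta)\big[F(\zeta+\delta)F(-\zeta+\delta)-F(\zeta-\delta)F(-\zeta-\delta)\big].
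$$

Divide by $2\delta$ and let $h\to0$. The left side tends to zero, and so

$$
F(\zeta)\big[F'(\zeta)F(-\zeta)+F(\zeta)F'(-\zeta)\big]=0.
$$

The bracket equals $\check F^2Q'$. Since $F\not\equiv0$, $Q$ is constant.

This completes the proof of Proposition 2.5, and of Theorem 2.2. ∎

### 5.4. Finitely many measurements

*Proof of Corollary 2.3.* Consider the triples $(\eta_1,\eta_2,\kappa)\in\mathcal W^3$ with $0\le\eta_1,\eta_2\le1$ and $\|\kappa\|_\infty=1$. They form a compact set. By Proposition 2.5, each triple admits $\phi\in\mathcal S(\Sigma)$ and $\psi\in C_c^\infty(0,t_{\max})$ with

$$
\int\psi(t)\,T_w(t,0)\,dt\ne0.
$$

For fixed $\phi$ and $\psi$, this integral is continuous in the triple. Indeed, the operator $\mathcal V_\eta$ and the free term in Lemma 2.1 depend continuously on $\eta\in L^\infty$, and the Neumann series converges uniformly.

By compactness, there are finitely many pairs $(\phi_i,\psi_i)$ and $c>0$ such that, at every triple, one of the integrals has modulus at least $c$. For $\eta_1\ne\eta_2$, take $\kappa=(\eta_1-\eta_2)/\|\eta_1-\eta_2\|_\infty$. The claim follows from (2.6) and the linearity of $T_w$ in $\kappa$. ∎

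## Appendix A. Propagation of smallness

The following lemma is a form of the two-constants theorem; see [9] for harmonic measure. The parameter $s$ may be restricted to a sequence.

**Lemma A.1.** *Let $V_s$ be holomorphic on a connected open set $O\subset\mathbb C$, with $V_s=O(s^n)$ locally uniformly for some $n\ge0$. Let $J\subset O$ be a compact segment, and let $J_s\subset J$ be measurable sets whose lengths are bounded below by a positive constant.*

1. *If $\|V_s\|_{L^1(J_s)}$ is negligible, or exponentially small, then the same is true of $\sup|V_s|$ on each compact subset of $O$.*
2. *Suppose that $O$ is a rectangle, that $|V_s|\le Cs^n$ on all of $O$, and that $\|V_s\|_{L^1(J_s)}$ is exponentially small. Then, outside any fixed neighborhood of the corners,*

$$
|V_s(\zeta)|\le Cs^ne^{-cs\operatorname{dist}(\zeta,\partial O)}.
$$

*Proof.* Choose smooth connected domains $O_1\Subset O_2\Subset O$ such that $O_1$ contains $J$ and the given compact set. After dividing by $Cs^n$, we may assume $|V_s|\le1$ on $O_2$. Remove from $J_s$ small fixed neighborhoods of the endpoints of $J$, keeping its length bounded below.

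For $\zeta\in\partial O_1$, let $\varpi_\zeta$ be the harmonic measure of $O_2\setminus J$ with pole at $\zeta$. On the remaining part of $J$, its density lies between two positive constants, uniformly in $\zeta$. So $\alpha=\varpi_\zeta(J_s)\ge c$. Subharmonicity and Jensen's inequality give

$$
\log|V_s(\zeta)|\le\int_{J_s}\log|V_s|\,d\varpi_\zeta\le\alpha\log\big(C\|V_s\|_{L^1(J_s)}\big).
$$

The maximum principle in $O_1$ proves part 1.

For part 2, fix a closed disc in $O$. By part 1, $|V_s|\le Ce^{-cs}$ on it. Let $H$ be harmonic in $O$ minus the disc, equal to $1$ on the disc and to $0$ on $\partial O$. The maximum principle gives $\log|V_s|\le\log(Cs^n)-csH$. By Hopf's lemma, $H\ge c'\operatorname{dist}(\cdot,\partial O)$ away from the corners. ∎
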